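# Decision-Theoretic Clustering with a Hidden Menu of Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-theoretic clustering groups entities, such as opponents in a game, so that an agent loses little utility by using one response per group. When the responses are too numerous to list, they must be reached through a best response oracle. We determine how small this loss can be made efficiently when a short list of responses would nearly suffice, but the list is unknown. Assume that utilities lie in $[0,1]$, that the oracle accepts weighted mixtures of the $m$ entities, and that some set of $K$ responses contains an $\varepsilon$-best response to every mixture. For each fixed $\delta>0$, we give a randomized algorithm, polynomial in $m$, $K$, $k$ and $1/\varepsilon$, that finds $O(k^{1+\delta}\log(1/\varepsilon))$ clusters whose average loss is at most

$$(1+\delta)\cdot(\text{optimal loss with }k\text{ clusters})+O\!\left(\varepsilon\log\frac{\log k}{\varepsilon}\right).$$

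The additive term does not depend on $m$, on $K$, or on the size of the game. For $\varepsilon\ge 1/\mathrm{poly}(k)$, and whenever this term is at most one, it is optimal up to a constant factor among all algorithms that make polynomially many oracle calls and return $\mathrm{poly}(k)$ clusters. We also show that when $K=k$ the greedy merging algorithm of Bard and colleagues has loss at most $2\varepsilon\ln m$, and that its dependence on $m$ is real.

## 1 Introduction

An agent that faces many opponents can seldom prepare a separate strategy for each. It can instead divide them into clusters and prepare one response per cluster. The natural measure of such a clustering is its *loss*: the utility given up by not treating every opponent individually.

Bard, Nicholas, Szepesvári and Bowling (2015) studied this problem when the responses cannot be enumerated, but a best response to any group of opponents can be computed. Their algorithm merges clusters greedily, and they proved that it keeps a $\max(1/k,k/m)$ fraction of the optimal utility when $m$ opponents are placed in $k$ clusters. Their poker experiments measure loss, on which this guarantee says little. In the larger of their two games the loss decayed with a long tail, and they suggested that the tail might vanish if a few best response regions covered the opponents.

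This raises a basic question. If a modest number of responses is all that a game really requires, does a best response oracle let us cluster as well as if we had been handed those responses?

To see the difficulty, imagine that three simple plans handle all opponents well. Suppose also that every small group of opponents shares some quirk, and that a tailored response exploits it. The tailored response earns slightly more than any plan against that group and does badly against everyone else. The oracle will return tailored responses to small groups, while a large group chosen blindly will contain all three kinds of opponent. We may therefore never be shown one of the plans.

In this paper, we call a set of responses an *$\varepsilon$-menu* if it contains an $\varepsilon$-best response to every mixture of the entities. We show that an unknown menu of size $K$ lets us approach the optimal loss in time polynomial in $K$, provided that we may use somewhat more than $k$ clusters. Not knowing the menu multiplies its error by $O(\log(\log k/\varepsilon))$, and a lower bound shows that this factor is necessary when $\varepsilon\ge1/\mathrm{poly}(k)$. The two bounds also match along a tradeoff between oracle calls and loss. Finally, we bound the loss of greedy merging. We exhibit instances on which it loses a constant while our algorithm, with no more clusters, has loss tending to zero.

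## 2 Background

### 2.1 Segmentation Problems

Let $E$ be a set of $m$ **entities**, $R$ a finite set of **responses**, and $u:E\times R\to[0,1]$ a **utility function**. The **regret** of $r$ against $e$ is

$$\rho_r(e)=\max_{r'\in R}u(e,r')-u(e,r).$$

For a distribution $w$ on $E$, we write $u(w,r)$ and $\rho_r(w)$ for the corresponding expectations, and let

$$g(w)=\min_{r\in R}\rho_r(w).$$

We identify a set of entities with its uniform distribution, and a sequence of entities, called a **block**, with its empirical distribution. The **loss** of a partition $P$ of $E$ is

$$\ell(P)=\sum_{C\in P}\frac{|C|}{m}\,g(C).$$

This is Equation 3 of Bard et al. (2015), divided by $m$. We let $\ell_k^*$ be the least loss of a partition into at most $k$ clusters.

Kleinberg, Papadimitriou and Raghavan (1998; 2004) introduced these *segmentation problems*. If $R$ can be listed, the greedy algorithm of Nemhauser, Wolsey and Fisher (1978) obtains a $1-1/e$ fraction of the optimal utility. Lin and Vitter (1992) obtain loss $(1+\delta)\ell_k^*$ with logarithmically more clusters. Neither method can be run directly on an implicit response space. Indeed, the utility of a cluster is a maximum of additive functions, and for general functions of this kind polynomially many value queries cannot approximate the best partition within a factor $m^{1/2-\Omega(1)}$ (Mirrokni, Schapira, and Vondrák 2008).

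Other work assumes geometric structure. Ge et al. (2025) build committees of policies by covering a space of task parameters, and their algorithm with a coverage guarantee takes time exponential in its dimension. Closest to our question, Bhattacharyya, Kannan and Kumar (2023) learn a polytope with few vertices in $\mathbb R^d$ from an approximate optimization oracle. They recover the whole polytope, which is more than we ask, but they need oracle error $O(1/\sqrt d)$ relative to its Euclidean diameter. Our error $\varepsilon$ need not shrink with any dimension.

### 2.2 Response Oracles and Extensive-form Games

A **response oracle** takes a distribution $w$ on $E$ and returns a response $f(w)$ maximizing $u(w,\cdot)$, together with its utility against each entity. This is our only access to $R$. After $m$ calls on single entities, one further call evaluates $g(w)$.

Bard et al. state their oracle for unweighted sets, but both of their examples accept weights. In particular, let the entities be opponent strategies in a two-player extensive-form game with perfect recall. Then $f(w)$ is a best response to the $w$-average of their sequence forms (Koller, Megiddo, and von Stengel 1994), and is computed by one pass over the game tree.

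We count oracle calls and real arithmetic operations at unit cost.

## 3 Exploiting a Hidden Menu

### 3.1 Menus

A set $M\subseteq R$ is an **$\varepsilon$-menu** if

$$\min_{r\in M}\rho_r(w)\le g(w)+\varepsilon\qquad\text{for every distribution $w$ on $E$.}$$

Menus are the usual minimax-regret portfolios, studied as approximate convex Pareto sets (Diakonikolas and Yannakakis 2008), regret-minimizing sets (Nanongkai et al. 2010), and policy portfolios (Engelen et al. 2026). In a game, any portfolio that is $\varepsilon$-optimal against all opponent strategies is a menu for every population. A small menu does not require the entities to be close together. If $u(e,r)$ is the $r$th coordinate of $e\in[0,1]^K$, then $K$ responses form an exact menu however the entities are spread.

Our algorithm is given $\varepsilon$ and a bound $K$ on the size of some $\varepsilon$-menu $M$. The menu itself appears only in the analysis.

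### 3.2 A Resampling Algorithm

The main task is to find one large cluster with small regret. A block with small $g$ is served well by some menu response, but a short block may be served well by chance. Chance stops mattering once the block has about $\log K/\varepsilon^2$ entries, and blocks of that length are too numerous to search.

We therefore lengthen the block in rounds. Each round draws a good block and computes, for each position, the distribution of that entry given the earlier ones. The average of these distributions is the proposal for the next round. Since the menu has only $K$ members, a member that serves the block also serves a non-negligible share of *fresh* blocks from this average. This is enough to draw a longer good block, at an added cost of about $\varepsilon$.

The use of conditioning to approach a product distribution comes from correlation rounding and the study of low-complexity measures (Raghavendra and Tan 2012; Austin 2019). Comparing a sequence with fresh draws from its conditional distributions is the idea of decoupling (de la Peña and Giné 1999).

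**Parameters.** The inputs are $\delta\in(0,1]$, $\varepsilon\in(0,1/2]$, integers $k,t\ge2$, and $K\ge\max\{k,t,1/\varepsilon\}$. Here $t$ is the factor by which blocks grow. Set

$$\gamma=\frac1{\lceil10/\delta\rceil},\quad h=\frac k\gamma,\quad \lambda=\ln h,\quad \kappa=11\ln K,\quad \Delta=16h^{1+\gamma},$$

$$L=1+\left\lceil\log_t\frac{\lambda}{\varepsilon^2}\right\rceil,\qquad B_1=\left\lceil\frac{10^4\kappa}{\gamma^6\lambda}\right\rceil,\qquad B_s=t^{s-1}B_1 .$$

Since $B_L\le K^3\lambda B_1$, after enlarging $K$ by a factor depending only on $\delta$ we may assume that $K\ge h$ and $B_L\le K^4$.

The search works on a set $S\subseteq E$ of size $n$, with uniform distribution $\mu$, and on a guess $\tau\geq0$ of the attainable regret. Let $\alpha=\tau+L\varepsilon$ and $\beta=\alpha/(\gamma^2\lambda)$, and define the thresholds

$$a_1=\frac{\tau+\varepsilon}{\beta},\qquad a_{s+1}=a_s+\frac\varepsilon\beta+\frac{32\kappa}{B_s}+10\sqrt{\frac{\kappa}{B_s}} .$$

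We have $\kappa/B_1\le10^{-4}\gamma^6\lambda$ and $\lambda\ge1$. Summing two geometric series gives, for $s\le L$,

$$a_s\le\frac\alpha\beta+\frac{64\kappa}{B_1}+35\sqrt{\frac\kappa{B_1}}\le(\gamma^2+\gamma^3)\lambda\le\ln K. \tag{1}$$

To keep a distribution $\nu$ on $S$ from collapsing onto a few entities, we charge it the penalty

$$\phi_\nu(e)=\ln\max\left\{1,\frac{\nu(e)}{8h\,\mu(e)}\right\}.$$

The first round uses a randomized **test** on sequences of length at most $B_1$. A sequence $x$ of length $B_1$ passes if $g(x)\le\tau$. For a shorter sequence, we draw $48h^2$ entities independently from $\mu$, append each one to $x$ separately, and test these extensions independently. Then $x$ passes if at least $24h$ of them do. Let $q(x)$ be the probability that $x$ passes.

**Algorithm 1** Search$(S,\tau)$

1. For $i=1,\dots,B_1$:
   - For each $e\in S$, estimate $q(x_1,\dots,x_{i-1},e)$ by repeated testing, to within $1/(24h)$ with failure probability at most $1/(nB_1^2)$.
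   - Let $\nu_i$ be uniform on the entities whose estimate is at least $1/(12h)$, and draw $x_i\sim\nu_i$.

   Set $\nu$ to the average of $\nu_1,\dots,\nu_{B_1}$.

2. For $s=1,\dots,L-1$, with $B=B_{s+1}$ and $N=\lceil n^2B^2\ln(nB)\rceil$:
   - Call a block $y\in S^B$ *accepted* if
   $$\frac{g(y)}\beta+\frac1B\sum_{i}\phi_\nu(y_i)\le a_s+\frac{10\kappa}{B_s}.$$
   - Draw blocks from $\nu^B$ until one, $x$, is accepted.
   - Repeat $N$ times: choose $i\le B$ uniformly, keep $x_1,\dots,x_{i-1}$, redraw the other entries from $\nu$ until the block is accepted, and record its $i$th entry.
   - Let $\hat\nu$ be the empirical distribution of the recorded entries. Set $\nu\leftarrow(\hat\nu+\mu/B)/(1+1/B)$.

3. Return $\nu$ conditioned on $\{\phi_\nu<\gamma\lambda\}$.

The search aborts if a required distribution is undefined, or if an iteration of Step 2 draws more than $B(N+1)e^{20t\kappa}$ blocks.

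**Algorithm 2** Clustering with a hidden menu

Start with $S=E$. While $|S|>\varepsilon m$:

1. If $|S|<\Delta$, remove any one entity as a cluster.
2. Otherwise, run Search$(S,\tau)$ independently $\lceil\log_2(10m)\rceil$ times for each $\tau\in\{\varepsilon,2\varepsilon,\dots,\lceil1/\varepsilon\rceil\varepsilon\}$. Among $\mu$ and the outputs that are at most $\Delta\mu$ pointwise, choose $\pi$ minimizing $g(\pi)$. Remove as a cluster the $\lfloor|S|/\Delta\rfloor$ entities of $S$ with the least regret under $f(\pi)$.

Any remaining entities form one last cluster.

## 4 Theoretical Results

Theorem 1 bounds the loss of Algorithm 2, and Theorem 2 shows that its additive term cannot be improved. Both use the quantity

$$\Lambda=1+\log_t\frac{\ln k}{\varepsilon}.$$

**Theorem 1.** *Fix $\delta\in(0,1]$. Let $k,t\ge2$ be integers, $\varepsilon\in(0,1/2]$, and $K\ge\max\{k,t,1/\varepsilon\}$. Suppose that $u$ takes values in $[0,1]$ and has an $\varepsilon$-menu of size at most $K$. Then Algorithm 2 uses $K^{O(t)}m^{O(1)}$ oracle calls and operations, and returns a partition $P$ with $O(k^{1+\delta}\log(1/\varepsilon))$ clusters. With probability at least $0.9$,*

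$$\ell(P)\le(1+\delta)\,\ell_k^*+O(\varepsilon\Lambda).$$

*The implied constants depend only on $\delta$.*

Taking $t=2$ gives the polynomial-time bound in the abstract. We prove the theorem through five lemmas, which follow an invariant through Algorithm 1. For a response $r$ and a distribution $\nu$ on $S$, define

$$c_{r,\nu}(e)=\frac{\rho_r(e)}\beta+\phi_\nu(e)\ge0,\qquad Z_r(\nu,\theta)=\mathbb E_{e\sim\nu}\,e^{-\theta c_{r,\nu}(e)} .$$

We call $\nu$ **$s$-promising** if some $r\in M$ satisfies

$$Z_r(\nu,\theta)\ge\exp(-\theta a_s-\kappa/B_s)\qquad\text{for all }\theta\in[0,1].$$

The first lemma turns one good block into a promising distribution.

**Lemma 1.** *Let $B=B_s$. Draw $x_1,\dots,x_B$ in order, where $x_i$ is drawn from a distribution $\nu_i$ determined by the preceding history. Let $\bar\nu=\frac1B\sum_i\nu_i$. Outside an event of probability at most $1/B$, the inequality*

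$$\frac{g(x)}\beta+\frac1B\sum_i\phi_{\nu_i}(x_i)\le a_s-\frac\varepsilon\beta \tag{2}$$

*implies that every distribution $\nu'\ge\bar\nu/(1+1/B)$ is $s$-promising.*

*Proof.* For fixed $r$ and $\theta$, the product

$$\prod_{i=1}^B\frac{e^{-\theta c_{r,\nu_i}(x_i)}}{Z_r(\nu_i,\theta)}$$

has expectation one. By Markov's inequality and a union bound, with probability at least $1-1/B$ it is at most $KB^2$ for all $r\in M$ and all $\theta\in\{1/B,2/B,\dots,1\}$. Assume this and (2).

Choose $r\in M$ with $\rho_r(x)\le g(x)+\varepsilon$. Then $\sum_ic_{r,\nu_i}(x_i)\le Ba_s$. By the inequality of arithmetic and geometric means, each $\theta$ on the grid satisfies

$$\frac1B\sum_iZ_r(\nu_i,\theta)\ge\exp\left(-\theta a_s-\frac{\ln(KB^2)}B\right).$$

Now write

$$Z_r(\nu,\theta)=\sum_{e\in S}e^{-\theta\rho_r(e)/\beta}\min\left\{\nu(e),\ \nu(e)^{1-\theta}(8h/n)^\theta\right\}.$$

As a function of a nonnegative vector $\nu$, this is concave, nondecreasing, and zero at the origin. Hence

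$$Z_r(\nu',\theta)\ge e^{-1/B}Z_r(\bar\nu,\theta)\ge e^{-1/B}\,\frac1B\sum_iZ_r(\nu_i,\theta).$$

Since $Z_r(\nu',\theta)$ is nonincreasing in $\theta$, rounding an arbitrary $\theta$ up to the grid costs at most another factor $e^{-a_s/B}$. Finally, $\ln(KB^2)+1+a_s\le\kappa$, by (1) and $B\le K^4$. □

**Lemma 2.** *Suppose that some response has regret at most $\tau$ against at least $n/h$ entities of $S$. Then Step 1 produces a $1$-promising distribution with probability at least $1-2/B_1$.*

*Proof.* For a sequence $x$ shorter than $B_1$, let $\bar q(x)=\mathbb E_{e\sim\mu}\,q(x,e)$. The number of passing extensions is binomial with parameters $48h^2$ and $\bar q(x)$. Put $\eta=1/(24h)$. Chernoff bounds give

$$\bar q(x)\ge\tfrac3{4h}\ \Rightarrow\ q(x)\ge1-e^{-2h}\ge\tfrac34,\qquad\quad \bar q(x)\le6\eta\ \Rightarrow\ q(x)\le e^{-4h}<\eta .$$

By the first implication and backward induction on length, every sequence of entities from the hypothesized set has $q\ge3/4$. In particular, the empty sequence does.

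With probability at least $1-1/B_1$, all estimates in Step 1 are accurate. Suppose that they are, and that the current prefix $x$ has $q(x)\ge\eta$. The second implication gives $\bar q(x)>6\eta$. Thus at least a $3\eta=1/(8h)$ fraction of the entities $e$ have $q(x,e)\ge3\eta$, and all of these enter the support of $\nu_i$. It follows that $\nu_i\le8h\mu$, so $\phi_{\nu_i}=0$. Moreover, every $e$ in the support has $q(x,e)\ge\eta$.

By induction, the completed block has $q(x)>0$, which means $g(x)\le\tau$. This is (2) for $s=1$, and Lemma 1 applies. □

Next we show that a promising distribution produces good blocks often enough to find them.

**Lemma 3.** *Let $\nu$ be $s$-promising, as witnessed by $r$, and let $B=B_s$. Then*

$$\Pr_{y\sim\nu^B}\left[\frac1B\sum_ic_{r,\nu}(y_i)\le a_s+\frac{10\kappa}B\right]\ge e^{-20\kappa}.$$

*Proof.* We use a standard change of measure. Write $c=c_{r,\nu}$ and $\psi(\theta)=-\ln Z_r(\nu,\theta)$, so that $\psi(\theta)\le\theta a_s+\kappa/B\le2\kappa$. Let

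$$z(e)=\psi(\theta)-\theta c(e)\le2\kappa,\qquad \pi_\theta(e)=\nu(e)e^{z(e)}.$$

Then $\pi_\theta$ is a distribution and $\mathbb E_{\pi_\theta}e^{-z}=1$. Therefore

$$d(\theta):=B\,\mathbb E_{\pi_\theta}z=B\,\mathbb E_{\pi_\theta}(z+e^{-z}-1)\ge0 .$$

The function $z+e^{-z}-1$ is at least $z^2/2$ for $z\le0$, and at least $z^2/(2+z)$ for $z\ge0$. So $z^2\le4\kappa(z+e^{-z}-1)$ whenever $z\le2\kappa$. Under $\pi_\theta^B$, the sum $Y=\sum_iz(y_i)$ thus has mean $d(\theta)$ and variance at most $4\kappa\,d(\theta)$.

The function $d$ is continuous, and $d(0)=0$. Choose $\theta\in(0,1]$ with $d(\theta)=10\kappa$ if there is one. Otherwise take $\theta=1$, in which case $d(\theta)<10\kappa$. By Chebyshev's inequality, the event $|Y-d(\theta)|\le9\kappa$ has probability at least $1/2$ under $\pi_\theta^B$. On this event the likelihood ratio $e^Y$ is at most $e^{19\kappa}$, so its probability under $\nu^B$ is at least $e^{-20\kappa}$.

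It remains to bound the cost on this event. We have

$$\theta\sum_ic(y_i)=B\psi(\theta)-Y\le\theta Ba_s+\kappa-Y .$$

In the first case $Y\ge\kappa$. In the second, $\theta=1$ and $Y\ge-9\kappa$. Either way, $\sum_ic(y_i)\le Ba_s+10\kappa$. □

**Lemma 4.** *If iteration $s$ of Step 2 starts from an $s$-promising distribution, then with probability at least $1-4/B_{s+1}$ it ends with an $(s+1)$-promising distribution.*

*Proof.* Let $B=B_{s+1}=tB_s$, and let $p$ be the probability that a block from $\nu^B$ is accepted. Apply Lemma 3 to each of its $t$ segments of length $B_s$. Since $g\le\rho_r$, we obtain $p\ge e^{-20t\kappa}$.

We analyze the iteration without its limit on draws, and account for the limit at the end. Let $\nu_i$ be the distribution of the $i$th entry of an accepted block, given that its earlier entries are $x_1,\dots,x_{i-1}$. The block $x$ is then generated as in Lemma 1. Given $x$, the recorded entries are independent samples from $\bar\nu$.

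We first verify (2). Put $z_i=\ln(\nu_i(x_i)/\nu(x_i))$, so that $\sum_iz_i=\ln(1/p)\le20t\kappa$. Given the past, $e^{-z_i}$ has expectation at most one. Hence

$$\prod_i\frac{1+e^{-z_i}}2=\prod_ie^{-z_i/2}\cosh(z_i/2)$$

has expectation at most one. Except with probability $e^{-\kappa}\le1/B$, it follows that $\sum_i\ln\cosh(z_i/2)\le11t\kappa$.

The function $\ln\cosh$ is even and convex, and $\operatorname{arcosh}(e^v)\le v+\sqrt{2v}$ for $v\ge0$. Jensen's inequality therefore gives

$$\frac1B\sum_i|z_i|\le\frac{22\kappa}{B_s}+10\sqrt{\frac\kappa{B_s}} .$$

We have $\phi_{\nu_i}(x_i)\le\phi_\nu(x_i)+|z_i|$, and $x$ is accepted. This proves (2) for $s+1$.

By Hoeffding's inequality, except with probability $1/B$ we have $\hat\nu(e)\ge\bar\nu(e)-1/(nB)$ for all $e$. The updated distribution is then at least $\bar\nu/(1+1/B)$. By Lemma 1, it is $(s+1)$-promising outside a further event of probability $1/B$.

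Finally, let $p(\xi)$ be the probability of acceptance given a prefix $\xi$ of length $i-1$. An accepted block has prefix $\xi$ with probability $\nu^{i-1}(\xi)p(\xi)/p$. The expected number of draws needed to complete the prefix of $x$ is therefore

$$\sum_{\xi:\,p(\xi)>0}\frac{\nu^{i-1}(\xi)\,p(\xi)}p\cdot\frac1{p(\xi)}\le\frac1p .$$

The whole iteration draws at most $(N+1)/p$ blocks in expectation, so it exceeds its limit with probability at most $1/B$. □

**Lemma 5.** *If $\nu$ is $L$-promising, then the distribution $\pi$ returned in Step 3 satisfies $\pi\le\Delta\mu$ and $g(\pi)\le(1+5\gamma)\alpha$.*

*Proof.* Let $r$ be the witness, and put $\tilde c=\rho_r/\beta+\min\{\phi_\nu,\gamma\lambda\}$. Then $\tilde c\le c_{r,\nu}$, and $\tilde c$ takes values in $[0,W]$ for $W=2\lambda/\varepsilon$. By Hoeffding's lemma, for $\theta\in(0,1]$,

$$-\theta a_L-\frac\kappa{B_L}\le\ln\mathbb E_\nu e^{-\theta\tilde c}\le-\theta\,\mathbb E_\nu\tilde c+\frac{\theta^2W^2}8 .$$

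The choice of $L$ gives $\sqrt{\kappa/B_L}\le\gamma^3\varepsilon/100$. Taking $\theta=\sqrt{\kappa/B_L}/W$ and using (1), we get

$$\mathbb E_\nu\tilde c\le a_L+\tfrac98W\sqrt{\kappa/B_L}\le(1+2\gamma)\gamma^2\lambda=(1+2\gamma)\frac\alpha\beta .$$

Consequently $\rho_r(\nu)\le(1+2\gamma)\alpha$, and the set $\{\phi_\nu\ge\gamma\lambda\}$ has $\nu$-probability at most $2\gamma$. Outside this set, $\nu\le8h^{1+\gamma}\mu$. Conditioning multiplies the density and the bound on regret by at most $1/(1-2\gamma)$. Since $\gamma\le1/10$, both claims follow. □

*Proof of Theorem 1.* Fix an optimal partition into at most $k$ clusters, with a best response for each. List the resulting regrets of the entities as $\rho_1^*\ge\dots\ge\rho_m^*$, so that their sum is $m\ell_k^*$. For $1\le n\le m$, let $\tau_n=\rho^*_{\lceil(1-\gamma)n\rceil}$. This sequence is nonincreasing, and

$$\sum_{n=1}^m\tau_n\le\int_0^m\rho^*_{\lceil(1-\gamma)y\rceil}\,dy\le\frac{m\,\ell_k^*}{1-\gamma}. \tag{3}$$

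Consider an iteration of Algorithm 2 with $|S|=n\ge\Delta$. Fewer than $(1-\gamma)n$ entities have regret above $\tau_n$ in the optimal partition. So one of its responses has regret at most $\tau_n$ against at least $\gamma n/k=n/h$ entities of $S$.

One of the guesses $\tau$ lies in $[\tau_n,\tau_n+\varepsilon]$. For that guess, Lemmas 2 and 4 show that a run reaches an $L$-promising distribution with probability at least $1-8/B_1\ge1/2$. By Lemma 5 and repetition, with probability at least $1-1/(10m)$ the chosen $\pi$ satisfies

$$g(\pi)\le(1+5\gamma)\bigl(\tau_n+(L+1)\varepsilon\bigr). \tag{4}$$

With probability at least $0.9$, this holds in all such iterations.

The removed cluster $C$ has $|C|\le n/\Delta$, so $\pi(e)\le1/|C|$ for every $e$. Among distributions on $S$ with this property, the regret of $f(\pi)$ is minimized by the uniform distribution on $C$. Hence $g(C)\le g(\pi)$.

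Charge the entities of $C$ to the indices $n,n-1,\dots,n-|C|+1$. Each of these indices $n'$ has $\tau_{n'}\ge\tau_n$, and no index is used twice. Singleton clusters lose nothing, and the last cluster contributes at most $\varepsilon$. By (3) and (4),

$$\ell(P)\le\frac{1+5\gamma}{1-\gamma}\,\ell_k^*+(1+5\gamma)(L+1)\varepsilon+\varepsilon\le(1+\delta)\ell_k^*+O(\varepsilon\Lambda).$$

Every iteration removes at least a $1/(2\Delta)$ fraction of $S$, so $|P|\le2\Delta\ln(1/\varepsilon)+2$.

For the running time, one test costs $(48h^2)^{B_1}K^{O(1)}$ calls and operations. This is $K^{O(1)}$ because $\lambda B_1=O(\ln K)$. Each iteration of Step 2 is limited to $K^{O(t)}m^{O(1)}$ draws. All remaining loops are polynomial in $K$ and $m$. □

We turn to the lower bound. It holds even when the menu has only $k$ members and a clustering with no loss exists.

**Theorem 2.** *For every integer $b\ge1$ there is $b'>0$ such that the following holds for all sufficiently large $k$, all $\varepsilon\in[k^{-b},1/2]$, and all integers $2\le t\le k$. Let $m=k^{b+3}$. Consider any randomized algorithm that accesses the instance only through at most $m^{bt}$ oracle calls and returns a partition $P$ with at most $k^b$ clusters. There is an instance with $m$ entities, utilities in $[0,1]$, an $\varepsilon$-menu of size at most $k$, and $\ell_k^*=0$, on which*

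$$\ell(P)\ge b'\min\{1,\varepsilon\Lambda\}$$

*with probability at least $0.9$.*

*Proof.* Implied constants in this proof depend only on $b$. We first assume $\varepsilon\ge k^{-1/5}$. The instance has several levels of random responses. All but the last level are concealed by decoys, and the responses of the next level make those decoys nearly redundant.

**Construction.** Set

$$\eta=\varepsilon/3,\qquad \zeta=m^{-bt-1},\qquad T=2(b+3)(bt+2),\qquad p_i=k^{-1/(2T^i)} .$$

Let $J$ be the largest integer with

$$J\eta\le\frac14\qquad\text{and}\qquad JT^{J-1}\le\frac{\ln k}{4\eta}.$$

Then $1\le J=O(\ln k)$. Write $\Pr_i$ for the distribution of a set $G\subseteq E$ that contains each entity independently with probability $p_i$.

For each level $i=0,\dots,J$, draw $n_0=\lfloor k/(J+1)\rfloor$ independent sets from $\Pr_i$. Each set $G$ gives a response paying $1-i\eta$ on $G$ and zero elsewhere. Let $M$ consist of these at most $k$ responses.

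For each $i<J$ and each family $\mathcal A$ of sets with $\Pr_i[\mathcal A]\ge\zeta$, add a *decoy* whose utility against $e$ is

$$(1-i\eta)\,\Pr\nolimits_i[\,e\in G\mid G\in\mathcal A\,].$$

The decoys are not random. We call the decoys and the level-$J$ responses *public*. The oracle breaks ties by a fixed order in which public responses come first.

**The promises hold.** Some entity lies in no level-0 set with probability at most $m\exp(-n_0/\sqrt k)=o(1)$. Otherwise every entity has best utility one, and $\ell_k^*=0$.

Fix a distribution $w$ and a level $i<J$. Let $v$ be the largest number with $\Pr_i[w(G)\ge v]\ge\eta\zeta$. Then $\Pr_i[w(G)>v]<\eta\zeta$, so each level-$i$ decoy earns at most $(1-i\eta)v+\eta$ against $w$.

A set drawn from $\Pr_i$ has the distribution of the intersection of $T$ independent sets drawn from $\Pr_{i+1}$. As in the threshold argument of Bollobás and Thomason (1987), this gives

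$$\Pr\nolimits_{i+1}[w(G)\ge v]\ge(\eta\zeta)^{1/T}\ge k^{-1/2}.$$

Except with probability $\exp(-n_0/\sqrt k)$, some level-$(i+1)$ response therefore earns at least $(1-(i+1)\eta)v$. This is within $2\eta$ of every level-$i$ decoy.

Let $N=\lceil\eta^{-2}\ln k\rceil$, and take a union bound over all levels and all $m^N$ blocks of length $N$. We have $\ln(Jm^N)=O(k^{2/5}\ln^2k)$, whereas $n_0/\sqrt k=\Omega(\sqrt k/\ln k)$. So with probability $1-o(1)$, the set $M$ contains a $2\eta$-best response to every such block.

Maurey's sampling argument extends this to an arbitrary $w$. For $x\sim w^N$ and any response $r$,

$$u(w,r)=\mathbb E\,u(x,r)\le\mathbb E\max_{r'\in M}u(x,r')+2\eta\le\max_{r'\in M}u(w,r')+\sqrt{\frac{\ln k}{2N}}+2\eta .$$

The last step is the maximal inequality that follows from Hoeffding's lemma. The square root is at most $\eta$, so $M$ is an $\varepsilon$-menu.

**Only public responses are seen.** Fix $w$ and $i<J$, and let $v'$ be the largest number with $\Pr_i[w(G)\ge v']\ge\zeta$. The decoy for the family $\{G:w(G)\ge v'\}$ earns at least $(1-i\eta)v'$. A random level-$i$ response strictly beats it with probability less than $\zeta$.

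Condition on the algorithm's random choices and on the level-$J$ sets. Run the algorithm against the oracle restricted to public responses, and add its output clusters as further queries. This fixes at most $2m^{bt}$ queries, independently of the levels below $J$. The probability that a non-public response strictly beats all public ones on some query is at most $2m^{bt}k\zeta=o(1)$. Otherwise the real execution is identical to this one, and each output cluster has a public best response.

**Public responses have large loss.** A level-$J$ response earns at most $1-J\eta$. By Jensen's inequality and Hoeffding's lemma, for every set $C$, every $\theta>0$, and every $\mathcal A$ with $\Pr_i[\mathcal A]\ge\zeta$,

$$\mathbb E_i\left[\frac{|G\cap C|}{|C|}\ \middle|\ \mathcal A\right]\le p_i+\frac\theta{8|C|}+\frac{\ln(1/\zeta)}\theta .$$

Optimizing $\theta$, a decoy earns at most $p_{J-1}+\sqrt{\ln(1/\zeta)/(2|C|)}$ on $C$. The definition of $J$ gives $p_{J-1}\le e^{-2J\eta}\le1-J\eta$. For large $k$ we also have $\ln(1/\zeta)\le k^2$. By the Cauchy–Schwarz inequality,

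$$\ell(P)\ge J\eta-\sqrt{\frac{|P|\ln(1/\zeta)}{2m}}\ge J\eta-k^{-1/2}\ge\frac{J\eta}2 .$$

Since $J$ is maximal, either $J\eta>1/8$, or $(J+1)T^J>\ln k/(4\eta)$. In the latter case $T^{2J}>\ln k/\varepsilon$, and $T=t^{O(1)}$ gives $J=\Omega(\Lambda)$. Thus $\ell(P)=\Omega(\min\{1,\varepsilon\Lambda\})$.

The promises and this bound hold together with probability $1-o(1)$ over the instance and the algorithm. Averaging yields a fixed instance as claimed.

Finally, suppose $k^{-b}\le\varepsilon<\varepsilon_0:=k^{-1/5}$. Take the construction for $\varepsilon_0$, with its value $\Lambda_0$ of $\Lambda$, and multiply all utilities by $\varepsilon/\varepsilon_0$. For large $k$ we have $\varepsilon_0\Lambda_0\le1$ and $\Lambda=O(\Lambda_0)$, so the loss is $\Omega(\varepsilon\Lambda)$. □

In the range of Theorem 2, the two theorems identify the additive error attainable with $k^{\Theta(t)}$ oracle calls as $\Theta(\min\{1,\varepsilon\Lambda\})$. The lower bound concerns oracle access. It does not constrain algorithms that inspect a compact description of the game.

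## 5 Comparison with Greedy Merging

The algorithm of Bard et al. starts from singletons and repeatedly performs the merge that increases $\ell$ least. Menus also give a bound on its loss. Part (a) below uses a pigeonhole argument in the spirit of Kartowsky and Tal's (2019) analysis of greedy merging for mutual information.

**Theorem 3.**

*(a) Suppose there is an $\varepsilon$-menu of size at most $k$. Greedy merging from any partition with $n\geq k$ clusters down to $k$ clusters increases the loss by at most $2\varepsilon\ln(n-k+1)$. In particular, starting from singletons gives loss at most $2\varepsilon\ln m$.*

*(b) For every even $d\ge10$, there is an instance with $m=2^d$, utilities in $[0,1]$, and a $\frac1{6d}$-menu of size $2d+1$, on which every greedy partition with at most $\sqrt m$ clusters has loss at least $1/24$.*

*Proof.* (a) Suppose that $i>k$ clusters remain, and assign an $\varepsilon$-best menu response to each. Two of the $k+1$ smallest clusters, $C$ and $C'$, receive the same response. Merging them increases the loss by at most $\varepsilon(|C|+|C'|)/m$.

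The $k$th and $(k+1)$st smallest clusters are the two smallest among the $i-k+1$ largest. Hence $|C|+|C'|\le2m/(i-k+1)$. The greedy merge therefore costs at most $2\varepsilon/(i-k+1)$, and we sum over $i=k+1,\dots,n$.

(b) Let $E=\{0,1\}^d$ and $\eta=1/(12d)$. An *$i$-cell* is a set of $2^i$ strings that agree outside their first $i$ coordinates. There are two kinds of response:

- For each $i$-cell with $0\le i\le d$, one response pays $1-i\eta$ on that cell and zero elsewhere.
- For each $0\le i<d$ and $\sigma\in\{0,1\}$, one response pays $1-(i+2)\eta$ on the half-cube $\{e:e_{i+1}=\sigma\}$ and zero elsewhere.

The half-cube responses and the response for the $d$-cell form a $2\eta$-menu. The support of any response either contains a given cell or misses at least half of it. It follows that $g(C)=i\eta$ for every $i$-cell $C$.

We claim that the greedy partition always consists of $i$-cells and $(i+1)$-cells for some $i$. This holds initially. Suppose that it holds now, with $i<d$ and some $i$-cell present. The sibling of that cell is then also a cluster, and merging the two increases $m\ell$ by $2^{i+1}\eta$.

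Any merge other than one of sibling $i$-cells creates a set $U$ that lies in no $(i+1)$-cell. A response whose support contains $U$ pays at most $1-(i+2)\eta$. Every other response pays zero on at least a sixth of $U$, and $1/6\ge(i+2)\eta$. So $g(U)\ge(i+2)\eta$, and the merge increases $m\ell$ by at least $2^{i+2}\eta$. Greedy merging therefore joins sibling $i$-cells, which proves the claim.

Once at most $2^{d/2}$ clusters remain, each is an $i$-cell with $i\ge d/2$. The loss is then at least $d\eta/2=1/24$. □

Combining the two algorithms removes both the dependence on $m$ and the extra clusters.

**Corollary 1.** *Let $k\ge2$ and $\varepsilon\in(0,1/2]$. Suppose that $u$ takes values in $[0,1]$ and has an $\varepsilon$-menu of size at most $k$. With probability at least $0.9$, a partition with at most $k$ clusters and loss $O(\varepsilon\log(k/\varepsilon))$ can be found in time polynomial in $m$, $k$ and $1/\varepsilon$. For any fixed $b$ and $k^{-b}\le\varepsilon\le k^{-1/b}$, this loss is optimal up to a constant factor among algorithms making polynomially many oracle calls.*

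*Proof.* The menu gives $\ell_k^*\le\varepsilon$. Apply Theorem 1 with $\delta=1$, $t=2$ and $K=\max\{k,1/\varepsilon\}$. Then merge its $O(k^2\log(1/\varepsilon))$ clusters greedily, and use Theorem 3(a). In the stated range, $\log(k/\varepsilon)=O(\log(1/\varepsilon))$, so optimality follows from Theorem 2. □

On the instances of Theorem 3(b), Corollary 1 gives loss $O(\log d/d)$ with at most $2d+1$ clusters. Greedy merging alone has constant loss even with $2^{d/2}$ clusters.

## 6 Conclusion

When $K$ unknown responses are $\varepsilon$-optimal against every mixture of entities, a response oracle suffices to approach the optimal clustering loss in time polynomial in $K$, using $O(k^{1+\delta}\log(1/\varepsilon))$ clusters. The additive cost is $O(\varepsilon\log(\log k/\varepsilon))$, whatever the size of the game or of the population. For $\varepsilon\ge1/\mathrm{poly}(k)$, and as long as this cost is at most one, no algorithm with polynomially many calls and $\mathrm{poly}(k)$ clusters improves it by more than a constant factor.

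The exponents in our running time are large, and we make no claim about practical performance. We also leave open whether the factor $k^\delta$ in the number of clusters can be removed, and whether access to the game tree permits a smaller additive error.

## References

Austin, T. 2019. The structure of low-complexity Gibbs measures on product spaces. *Annals of Probability* 47(6).

Bard, N.; Nicholas, D.; Szepesvári, C.; and Bowling, M. 2015. Decision-theoretic clustering of strategies. In *Proceedings of AAMAS*.

Bhattacharyya, C.; Kannan, R.; and Kumar, A. 2023. Random separating hyperplane theorem and learning polytopes. arXiv:2307.11371.

Bollobás, B., and Thomason, A. 1987. Threshold functions. *Combinatorica* 7(1):35–38.

de la Peña, V. H., and Giné, E. 1999. *Decoupling: From Dependence to Independence*. Springer.

Diakonikolas, I., and Yannakakis, M. 2008. Succinct approximate convex Pareto curves. In *Proceedings of SODA*.

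Engelen, K.; Junges, S.; Pérez, G. A.; and Suilen, M. 2026. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929.

Ge, L.; Lanier, M.; Sarkar, A.; Guresti, B.; Zhang, C.; and Vorobeychik, Y. 2025. Learning policy committees for effective personalization in MDPs with diverse tasks. In *Proceedings of ICML*. arXiv:2503.01885.

Kartowsky, A., and Tal, I. 2019. Greedy-merge degrading has optimal power-law. *IEEE Transactions on Information Theory* 65(2).

Kleinberg, J. M.; Papadimitriou, C. H.; and Raghavan, P. 1998. A microeconomic view of data mining. *Data Mining and Knowledge Discovery* 2(4):311–324.

Kleinberg, J. M.; Papadimitriou, C. H.; and Raghavan, P. 2004. Segmentation problems. *Journal of the ACM* 51(2):263–280.

Koller, D.; Megiddo, N.; and von Stengel, B. 1994. Fast algorithms for finding randomized strategies in game trees. In *Proceedings of STOC*, 750–759.

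Lin, J.-H., and Vitter, J. S. 1992. ε-approximations with minimum packing constraint violation. In *Proceedings of STOC*.

Mirrokni, V.; Schapira, M.; and Vondrák, J. 2008. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *Proceedings of EC*.

Nanongkai, D.; Das Sarma, A.; Lall, A.; Lipton, R. J.; and Xu, J. 2010. Regret-minimizing representative databases. *Proceedings of the VLDB Endowment* 3(1).

Nemhauser, G.; Wolsey, L.; and Fisher, M. 1978. An analysis of approximations for maximizing submodular set functions - I. *Mathematical Programming* 14(1):265–294.

Raghavendra, P., and Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of SODA*.
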